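\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\title{Lebesgue Points and Nearest Neighbors under Bi-Lipschitz Changes of Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{keywords:} Nearest Neighbor algorithms, differentiation of measures, Besicovitch covering property, Carnot groups

\begin{abstract}
Nearest neighbor methods converge when almost every point is a Lebesgue point, a condition that can fail outside Euclidean spaces. We ask whether a bi-Lipschitz change of metric can restore it. In infinite dimension it cannot, even if the metric is tailored to the distribution: every infinite-dimensional Banach space carries a probability measure that violates the Lebesgue density theorem for every bi-Lipschitz equivalent metric. In finite dimension we look for one metric that serves all distributions. On a Carnot group or a compact equiregular sub-Riemannian manifold, such a metric exists if and only if the step is at most $2$. In step $2$ its distortion is at least $\sqrt2$, and this constant is sharp. In particular, the Engel group is not bi-Lipschitz equivalent to any metric space with the Besicovitch covering property, which answers a question of Le Donne and Rigot.
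\end{abstract}

\section{Introduction}

Let $\mu$ be a finite Borel measure on a metric space and $f$ an integrable function. One calls $x$ a \emph{Lebesgue point} of $f$ when
\[
 \frac{1}{\mu(\bar B_r(x))}\int_{\bar B_r(x)}|f-f(x)|\,\mathrm d\mu\to0,\qquad r\to0^+.
\]
In Euclidean spaces, Besicovitch's covering theorem shows that almost every point is a Lebesgue point, for all $\mu$ and $f$. In Hilbert space this fails even for indicator functions \citep{P79,P81}. The complete separable spaces in which it always holds were identified by \citet{P83}; see also \citet{AQ}.

Lebesgue points have been used to analyze Nearest Neighbor algorithms since the work of \citet{Dev}. \citet{CC} proved that, for natural tie-breaking rules, the Lebesgue points of a bounded function are exactly the points at which its $1$-Nearest Neighbor estimate converges. When almost every point is a Lebesgue point of the regression function, they deduced that the $1$-Nearest Neighbor risk converges. The same hypothesis makes the $k$-Nearest Neighbor classifier consistent \citep{CG}. \citet{Pes} showed that universal consistency holds precisely in the spaces found by Preiss.

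All these results take the metric as given, whereas in practice it is a modelling choice. Can a bad metric be replaced by a good one without changing any distance by more than a constant factor?

Such a change can certainly spoil a good metric, even on the real line \citep{P83}; for failures caused by renorming in infinite dimension, see \citet{Ren}. It can also repair a bad one. The Carnot--Carath\'eodory distance of the Heisenberg group lacks the Besicovitch covering property \citep{Rig}, but \citet{LR17} showed that an equivalent distance, due to Hebisch and Sikora, has it. \citet{LR19} then proved that a Carnot group has a left-invariant, dilation-homogeneous distance with this property if and only if its step is at most $2$. General metrics were not covered. Indeed, in Section~8 of that paper they record, as an open problem, that no space of finite topological dimension was known in which every bi-Lipschitz equivalent metric lacks the covering property.

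\paragraph{Our contributions.}
The question has two versions, depending on whether the new metric is chosen after or before the measure.

For the first version, we construct in every infinite-dimensional Banach space a single compactly supported probability measure that defeats all bi-Lipschitz equivalent metrics (Theorem~\ref{t:banach}). For each of them, some compact set of measure close to $1$ has lower density $0$ at almost all of its points. The Lebesgue point hypothesis therefore cannot always be secured with bounded distortion, even when the distribution of the unlabeled data is fully known.

For the second version, we give a complete answer on Carnot groups and on compact pieces of equiregular sub-Riemannian manifolds (Theorem~\ref{t:sum-up}). A good metric exists if and only if the step is at most $2$. No invariance or smoothness is required of the metric. In step $2$, the distortion must be at least $\sqrt2$, and on the Heisenberg group every larger value is possible. The same dichotomy governs Nearest Neighbor classification (Corollary~\ref{c:risk}).

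The Engel group, which has step $3$, is thus a geodesic doubling space homeomorphic to $\R^4$ that settles the problem of Le Donne and Rigot. The obstruction occurs exactly at the Lipschitz level. By the embedding theorem of \citet{Ass}, every power $d^\alpha$, $0<\alpha<1$, of its distance is bi-Lipschitz equivalent to a metric with the covering property.

Both negative results are proved by differentiating the unknown metric. This follows the tradition of non-embedding arguments based on the theorems of \citet{Pan} and \citet{Kir}.

\paragraph{Outline of the paper.}
Section~\ref{s:stars} recalls the finite configurations, which we call stars, that obstruct differentiation. Section~\ref{s:banach} treats metrics chosen after the measure. Section~\ref{s:carnot} treats metrics chosen before it. Section~\ref{s:nn} draws the consequences for Nearest Neighbor algorithms. The main results that we quote are stated in Appendix~\ref{s:facts}.

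\section{Stars vs Lebesgue points}
\label{s:stars}

\subsection{Preliminaries and Definitions}

All ambient metric spaces are complete and separable. For a subset $A$ of $(\cX,d)$ and $L\ge1$, let $\cM_L(A)$ be the set of metrics $\rho$ on $A$ with $d\le\rho\le Ld$. A metric is \emph{bi-Lipschitz equivalent} to $d$, with \emph{distortion} at most $L$, if a positive multiple of it belongs to $\cM_L(A)$. Passing to a multiple changes neither the family of balls nor the nearest neighbors. Every $\rho\in\cM_L(A)$ satisfies
\begin{equation}
\label{e:lip}
 |\rho(x,y)-\rho(x',y')|\le L\bigl(d(x,x')+d(y,y')\bigr).
\end{equation}

\begin{definition}[Star]
A \emph{star} for $\rho$, with \emph{center} $o$ and \emph{leaves} $x_1,\dots,x_N$, is a configuration such that
\[
 \rho(x_i,x_j)>\rho(x_i,o)\qquad\text{for all ordered pairs }i\ne j.
\]
We say that $\rho$ has the \emph{Besicovitch property} if the number of leaves of its stars is bounded.
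\end{definition}

This is usually called the weak Besicovitch covering property. It follows from the full covering property, and is equivalent to it in doubling spaces \citep{LR19}. Being a star is an open condition, both in the points and in the metric.

\begin{definition}[Lebesgue property]
A metric has the \emph{Lebesgue property} if, for every finite Borel measure $\mu$ and every $\mu$-integrable $f$, $\mu$-almost every point is a Lebesgue point of $f$.
\end{definition}

The Besicovitch property implies the Lebesgue property (Fact~\ref{f:preiss}). The \emph{lower density} of a Borel set $K$ at a point $x$ of the support of $\mu$ is
\[
 \liminf_{r\to0^+}\frac{\mu(K\cap\bar B_r(x))}{\mu(\bar B_r(x))},
\]
where the balls are those of the metric under consideration. If it vanishes at $x\in K$, then $x$ is not a Lebesgue point of $\I_K$.

\begin{lemma}
\label{l:compact}
Let $A_1\subset A_2\subset\cdots$ be finite subsets of $\cX$, let $A$ be the closure of their union, and let $\rho_k\in\cM_L(A_k)$. Then a subsequence of $(\rho_k)$ converges, at each pair of points of $\bigcup_kA_k$, to some $\rho\in\cM_L(A)$.
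\end{lemma}
\begin{proof}
Take a diagonal subsequence and extend its limit to $A$ using \eqref{e:lip}.
\end{proof}

\subsection{Large stars everywhere $\implies$ inconsistency}

The following construction goes back to \citet{P79,P83}, and its application to classifiers in general metric spaces is due to \citet{Pes}. We include the proof of the version that we need. At each stage, the center of a star receives much more mass than any one leaf, but much less than all the leaves together.

\begin{proposition}
\label{p:bad}
Suppose that $(\cX,\rho)$ has a non-empty open set $O$, each of whose non-empty open subsets contains stars with arbitrarily many leaves. Let $\e\in(0,1)$ and let $1\le k_m\le m$ be integers with $k_m/m\to0$. Then there are a probability measure $\mu$ and a compact set $K$ with $\mu(K)\ge1-\e$ such that:
\begin{enumerate}
\item $K$ has lower density $0$ at each of its points;
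\item for $m$ independent samples from $\mu$ labeled by $\I_K$, the risk of the $k_m$-Nearest Neighbor classifier has upper limit at least $1-\e$, however ties are broken.
\end{enumerate}
\end{proposition}
\begin{proof}
We construct finite families $\cD_n$ of disjoint closed balls, each of which will have mass $b_n$. Let $\cD_0$ consist of one ball in $O$, and put $b_0=1$ and $\e_n=\e2^{-n}$.

Given $\cD_{n-1}$, let $a_n=\e_nb_{n-1}$. Choose $m_n\ge n$ so that a binomial variable with parameters $m_n,a_n$ is at least $k_{m_n}$ with probability at least $1-1/n$. Then choose $N_n\ge2$ so large that
\[
 b_n:=\frac{(1-\e_n)b_{n-1}}{N_n}\le\frac1n\min\Bigl\{a_n,\frac1{m_n}\Bigr\}.
\]
For each $D=\bar B_R(z)\in\cD_{n-1}$, take a star with center $o_D$ and $N_n$ leaves in the open ball $B_{R/4}(z)$. Around its leaves, choose disjoint closed balls $D_i\subset B_{R/4}(z)\setminus\{o_D\}$ of radius at most $1/n$, so small that
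\[
 \rho(y,y')>\rho(y,o_D)\qquad\text{for }y\in D_i,\ y'\in D_j,\ i\ne j.
\]
These balls form $\cD_n$. Let $K=\bigcap_n\bigcup\cD_n$, which is compact.

Define $\mu$ by a random descent. From $D\in\cD_{n-1}$, stop at $o_D$ with probability $\e_n$, and otherwise move to a uniformly chosen $D_i$. An infinite descent ends at a point of $K$. Thus $\mu(K)=\prod_n(1-\e_n)\ge1-\e$.

Let $x\in K\cap D_i$, with $D\in\cD_{n-1}$. The closed ball of radius $\rho(x,o_D)$ around $x$ lies in $D$. Its mass is carried by $D_i$ and by the atom $o_D\notin K$. The proportion of $K$ in it is therefore at most $b_n/a_n\le1/n$, which proves the first claim. With probability at least $1-2/n$, a sample of size $m_n$ misses $D_i$ and contains $o_D$ at least $k_{m_n}$ times. In that event $x$ is misclassified. Integrating over $K$ proves the second claim.
\end{proof}

\section{One measure against every metric}
\label{s:banach}

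In this section $E$ is an infinite-dimensional real Banach space and $d$ is the distance given by its norm.

The measure of Proposition~\ref{p:bad} is built from the stars of one metric, and a change of metric may destroy those stars. To prevent this, we place every candidate configuration densely in a finite-dimensional ball, at infinitely many scales. Near almost every point, a bi-Lipschitz metric looks like a norm, so one of the candidates must be a star. Rapidly decreasing weights keep the smaller candidates from interfering with the larger ones.

\subsection{A finite configuration}

\begin{lemma}
\label{l:gadget}
For each integer $j\ge1$ there are a finite set $A\subset E$, a probability $\nu$ charging each point of $A$, and $\gamma>0$ with the following property. For every $\rho\in\cM_j(A)$ there are $o\in A$ and $S\subset A\setminus\{o\}$ such that $\nu(S)\ge j\,\nu(\{o\})$ and
\begin{equation}
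\label{e:gadget}
 \nu\bigl(\{y\ne o\mid\rho(x,y)\le\rho(x,o)+\gamma\}\bigr)\le\frac{\nu(\{o\})}j
 \qquad\text{for all }x\in S.
\end{equation}
\end{lemma}
\begin{proof}
Put $N=2j^2$ and $\Lambda=j+4$. By Fact~\ref{f:dvo}, there is a finite-dimensional subspace $V\subset E$ such that every norm on $V$ has a star with center $0$ and $N$ leaves. Indeed, an orthonormal basis of the subspace given by that fact will do, since $\sqrt2>5/4$.

Let $B$ be the closed unit ball of $V$ for the norm of $E$. Fix a countable dense subset of $B\setminus\{0\}$, and list its $N$-element subsets as $P_1,P_2,\dots$, each occurring infinitely often.

Start with $A_0=\varnothing$ and $r_0=1$. Given the finite set $A_{k-1}\subset V$, choose $r_k\in(0,r_{k-1}/2)$ so that $2\Lambda r_k$ is smaller than $1$ and than every non-zero distance in $A_{k-1}$. Call a point of $2B$ eligible if its distance from $A_{k-1}$ is at least $\Lambda r_k$. Let $Z_k$ be a maximal set of eligible points with mutual distances at least $\Lambda r_k$. For $z\in Z_k$, the configuration with center $z$ and leaves $z+r_kP_k$ is a \emph{candidate of stage $k$}. Adding all these candidates to $A_{k-1}$ gives the finite set $A_k$. Distinct candidates are disjoint.

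Every $a\in B$ is within $3\Lambda r_k$ of $Z_k$. This is clear if $a$ is eligible. Otherwise $a$ is within $\Lambda r_k$ of some $b\in A_{k-1}$, and any point of $V$ at distance exactly $\Lambda r_k$ from $b$ is eligible.

We claim that, for some $k_0$, every metric in $\cM_j(A_{k_0})$ makes some candidate of stage at most $k_0$ a star. If not, Lemma~\ref{l:compact} gives a metric $\rho$ on the closure of $\bigcup_kA_k$, with $d\le\rho\le jd$, for which no candidate is a star. This closure contains $B$. By Fact~\ref{f:kir}, there are an interior point $a$ of $B$ and a seminorm $|\cdot|_a$ on $V$ such that
\begin{equation}
\label{e:kir}
 \rho(x,y)=|x-y|_a+o\bigl(d(x,a)+d(y,a)\bigr)\qquad\text{as }x,y\to a.
\end{equation}
Since $\rho\ge d$, it is a norm. After rescaling and perturbing one of its stars, we may assume that the leaves form a set $P$ in our list. For infinitely many $k$ there is a candidate with leaves $z+r_kP$ and $d(z,a)\le3\Lambda r_k$. By \eqref{e:kir}, it is a star for $\rho$ when $k$ is large. This contradiction proves the claim.

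Let $A=A_{k_0}$. As $\cM_j(A)$ is compact, there is $\gamma\in(0,r_{k_0}]$ such that every $\rho\in\cM_j(A)$ has a candidate, with center $o$ and set of leaves $S$, satisfying
\[
 \rho(x,x')>\rho(x,o)+\gamma\qquad\text{for all distinct }x,x'\in S.
\]
Working backwards from stage $k_0$, give each leaf of stage $k$ a weight $w_k>0$ that is at least the total weight of all later stages. Give each center of stage $k$ the weight $2jw_k$. Normalize the weights to obtain $\nu$.

Fix $\rho$, and let its candidate have stage $k$. Then $\nu(S)=2j^2w_k=j\,\nu(\{o\})$. For $x\in S$ we have $\rho(x,o)+\gamma\le(j+1)r_k$. Every point of $A_k$ outside this candidate is at distance at least $(\Lambda-2)r_k=(j+2)r_k$ from $x$. Hence the set in \eqref{e:gadget} contains only $x$ and points of later stages. Its mass is at most $2w_k=\nu(\{o\})/j$.
\end{proof}

\subsection{From finite configurations to measures}

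The set $S$ in Lemma~\ref{l:gadget} may have very small mass. We compensate by repeating each configuration infinitely often, and by stopping the first time that a point falls in $S\cup\{o\}$.

\begin{theorem}
\label{t:banach}
Every infinite-dimensional Banach space carries a Borel probability measure $\mu$, whose support $\cX$ is a Cantor set, with the following property. For every metric $\rho$ on $\cX$ that is bi-Lipschitz equivalent to the norm distance, and every $\e>0$, there is a compact set $K\subset\cX$ with $\mu(K)>1-\e$ whose lower density with respect to $\rho$ is $0$ at $\mu$-almost every point of $K$.
\end{theorem}
\begin{proof}
For each $j$, fix one triple $(A,\nu,\gamma)$ as in Lemma~\ref{l:gadget}. By translating, rescaling and decreasing $\gamma$, assume that $0\in A$ and that all non-zero distances in $A$ lie in $[\gamma,1]$. Let $j_1,j_2,\dots$ contain each positive integer infinitely often, and write $(A^{(i)},\nu_i,\gamma_i)$ for the triple corresponding to $j_i$. Put
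\[
 t_1=1,\qquad t_{i+1}=\frac{t_i\gamma_i}{20j_ij_{i+1}},\qquad
 \cX=\Bigl\{\sum_{i\ge1}t_iy_i\Bigm|y_i\in A^{(i)}\Bigr\}.
\]
Let $\mu$ be the law of this sum when the $y_i$ are independent with laws $\nu_i$. For a word $u=(y_1,\dots,y_i)$, let $[u]$ be the cylinder of sums whose coefficients begin with $u$. Since $\sum_{l>i}t_l\le2t_{i+1}$, we have the following estimates for $d$:
\begin{enumerate}
\item[(a)] a cylinder of length $i$ has diameter at most $t_i\gamma_i/(10j_i)$;
\item[(b)] distinct cylinders of length $i-1$ are at distance at least $t_{i-1}\gamma_{i-1}/2\ge10j_it_i$.
\end{enumerate}
In particular, $\cX$ is homeomorphic to $\prod_iA^{(i)}$, and cylinders are open in $\cX$.

Let $\rho\in\cM_L(\cX)$ and fix an integer $j\ge L$. Consider an index $i$ with $j_i=j$ and a word $u=(y_1,\dots,y_{i-1})$. With $z_u=\sum_{l<i}t_ly_l$, the formula
\[
 \rho_u(y,y')=t_i^{-1}\rho(z_u+t_iy,\ z_u+t_iy')
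\]
defines a metric in $\cM_j(A^{(i)})$. Let $o_u$ and $S_u$ be given by Lemma~\ref{l:gadget} for this metric.

Read the coefficients of a point of $\cX$ in order. Stop at the first index $i$ for which $j_i=j$ and $y_i\in S_u\cup\{o_u\}$, where $u$ is the word already read. At each index with $j_i=j$, the conditional probability of stopping is bounded below by a positive constant depending only on $j$. So we stop almost surely. Let $H_j$ be the set of points that stop with $y_i=o_u$, and $H_j'$ the set of those that stop with $y_i\in S_u$. Both sets are open, and
\[
 \mu(H_j)+\mu(H_j')=1,\qquad \mu(H_j)\le\mu(H_j')/j\le1/j.
\]

Let $x\in H_j'$ stop at index $i$, after the word $u$. Consider the closed $\rho$-ball $\bar B$ around $x$ of radius
\[
 t_i\bigl(\rho_u(y_i,o_u)+\gamma_i/2\bigr)\le(L+1)t_i.
\]
By (b), it lies in $[u]$. By (a), every $x'\in[u,y]$ satisfies
\[
 |\rho(x,x')-t_i\rho_u(y_i,y)|\le t_i\gamma_i/5.
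\]
Thus $\bar B$ contains $[u,o_u]\subset H_j$, and it meets $[u,y]$ only if $\rho_u(y_i,y)\le\rho_u(y_i,o_u)+\gamma_i$. By \eqref{e:gadget},
\begin{equation}
\label{e:thin}
 \mu(\bar B\setminus H_j)\le\mu(\bar B)/j.
\end{equation}

Finally, take an infinite set $J$ of integers $j\ge L$ with $\sum_{j\in J}1/j<\e$, and put $K=\cX\setminus\bigcup_{j\in J}H_j$. Then $K$ is compact and $\mu(K)>1-\e$. Almost every $x\in K$ lies in $H_j'$ for all $j\in J$. Different values of $j$ have different stopping indices, so the radii of the corresponding balls tend to $0$. The conclusion follows from \eqref{e:thin}.
\end{proof}

\section{One metric for every measure}
\label{s:carnot}

We now turn to sub-Riemannian spaces. A \emph{Carnot group} of step $s$ is a connected, simply connected Lie group $G$ with Lie algebra $V_1\oplus\dots\oplus V_s$, where $[V_1,V_i]=V_{i+1}$, $V_s\ne0$ and $V_{s+1}=0$. An inner product on $V_1$ determines the left-invariant Carnot--Carath\'eodory distance $d$, whose closed balls are compact. We write $\|g\|=d(1,g)$.

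The dilation $\delta_r$ is the automorphism acting on $V_i$ as multiplication by $r^i$. It multiplies $d$ by $r$. Let $h\colon G\to V_1$ be the $V_1$-component of the logarithm. It is a $1$-Lipschitz homomorphism, and $h(\delta_rg)=rh(g)$. Haar measure on a connected nilpotent Lie group is both left- and right-invariant.

\subsection{Step at least $3$ $\implies$ large stars}

We first describe the plan. We count only stars whose leaves lie in roughly the same horizontal direction, and consider a metric for which the largest such star is as small as possible. For this metric, moving a point in that direction towards the fiber of $h$ through another point can hardly increase their distance (Lemma~\ref{l:mono}).

In step at least $3$, on the other hand, two points of one fiber can drift apart when both move in the same horizontal direction. Near such a pair, the two facts together let us add a leaf to a largest star, which is a contradiction.

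Fix $L\ge1$, a unit vector $u_1\in V_1$ and $\theta\in(0,1)$, and consider the open cone
\[
 U=\bigl\{v\in V_1\setminus\{0\}\bigm|\bigl|v/|v|-u_1\bigr|<\theta\bigr\}.
\]

\begin{definition}[Extremal metric]
A star in $G$ with center $o$ is \emph{directed} if $h(x)-h(o)\in U$ for every leaf $x$. A metric $\rho\in\cM_L(G)$ is \emph{extremal of order $N$} if it has no directed star with $N+1$ leaves, while every metric in $\cM_L(G)$ has one with $N$ leaves.
\end{definition}

Directed stars with one leaf always exist. Hence, if some metric in $\cM_L(G)$ has the Besicovitch property, there is an extremal metric, whatever $u_1$ and $\theta$ are. To find one, minimize over $\cM_L(G)$ the largest number of leaves of a directed star.

\begin{lemma}
\label{l:small}
Let $\rho$ be extremal of order $N$, let $p\in G$, and let $r_n\to0^+$. There are $o,x_1,\dots,x_N\in G$ such that, along a subsequence, the points $p\delta_{r_n}x_j$ are the leaves of a directed star for $\rho$ with center $p\delta_{r_n}o$.
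\end{lemma}
\begin{proof}
The metrics $r_n^{-1}\rho(p\delta_{r_n}\cdot,p\delta_{r_n}\cdot)$ belong to $\cM_L(G)$. By \eqref{e:lip} and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to an element of $\cM_L(G)$. The limit has a directed star with $N$ leaves, and its strict inequalities persist for large $n$.
\end{proof}

\begin{lemma}
\label{l:mono}
If $\rho$ is extremal and $v=h(q)-h(p)\in U$, then
\[
 \rho(p\exp v,\,q)\le\rho(p,q)+2L\theta|v|.
\]
\end{lemma}
\begin{proof}
Fix $q$, and put $f=\rho(\cdot,q)$ and $\Omega=\{p\mid h(q)-h(p)\in U\}$. At almost every $p\in\Omega$, the function $f$ has a Pansu gradient $\lambda$ with $|\lambda|\le L$ (Fact~\ref{f:pansu}).

Suppose that $\langle\lambda,u\rangle>0$ for all $u\in U$. For the stars given by Lemma~\ref{l:small} at $p$,
\[
 \frac{f(p\delta_{r_n}x_j)-f(p\delta_{r_n}o)}{r_n}\to\langle\lambda,h(x_j)-h(o)\rangle>0.
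\]
So, for large $n$, the point $q$ is closer to the center than to any leaf. Each leaf is closer to the center than to $q$, since the stars shrink to $p\ne q$. Also $h(q)-h(p\delta_{r_n}o)\in U$, since $U$ is open. Thus $q$ can be added as a leaf, contradicting extremality.

Hence $\langle\lambda,u\rangle\le0$ for some unit vector $u\in U$. Unit vectors in $U$ are less than $2\theta$ apart, so
\[
 \langle\lambda,v\rangle\le2L\theta|v|\qquad\text{for all }v\in U.
\]

Now take any $p\in\Omega$, let $v=h(q)-h(p)$, and fix $\tau\in(0,1)$. For $p'$ near $p$, the curve $p'\exp(tv)$, $0\le t\le\tau$, lies in $\Omega$. By Fubini's theorem and right-invariance, for almost every such $p'$ the last estimate holds at almost every point of the curve. Integrating gives $f(p'\exp(\tau v))\le f(p')+2L\theta|v|$. Let $p'\to p$ and then $\tau\to1$.
\end{proof}

Next we differentiate $\rho$ at pairs of points in a common fiber. These pairs form a null set in $G\times G$, so we work directly on the group
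\[
 \Gamma=\{(p,q)\in G\times G\mid h(p)=h(q)\}.
\]

\begin{lemma}
\label{l:blow}
Let $s\ge2$ and $\rho\in\cM_L(G)$. Suppose that, for some $T>0$ and $(p_0,q_0)\in\Gamma$,
\begin{equation}
\label{e:drift}
 \rho\bigl(p_0\exp(Tu_1),\,q_0\exp(Tu_1)\bigr)>\rho(p_0,q_0)+1.
\end{equation}
Then there are $(p,q)\in\Gamma$ with $p\ne q$, a sequence $r_n\to0^+$, and $\xi\in V_1$ with $|\xi|\le2L$ and $\langle\xi,u_1\rangle>1/T$, such that
\[
 \Psi(g,g'):=\lim_{n\to\infty}\frac{\rho(p\delta_{r_n}g,\,q\delta_{r_n}g')-\rho(p,q)}{r_n}
\]
exists for all $g,g'\in G$ and satisfies
\begin{equation}
\label{e:affine}
 \Psi(gk,g'k)=\Psi(g,g')+\langle\xi,h(k)\rangle
 \qquad\text{for all }(g,g')\in\Gamma,\ k\in G.
\end{equation}
\end{lemma}
\begin{proof}
The group $\Gamma$ is a connected nilpotent Lie group, invariant under dilations. Give it the distance that is the maximum of $d$ in the two coordinates. The Haar measure of a ball is then a constant times a fixed power of its radius. Haar measure is therefore doubling, and the Lebesgue differentiation theorem holds for it.

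Complete $u_1$ to an orthonormal basis $(u_i)$ of $V_1$. The flows
\[
 \Phi_i^t(g,g')=\bigl(g\exp(tu_i),\,g'\exp(tu_i)\bigr)
\]
preserve $\Gamma$ and its Haar measure, and $\rho$ is $2L$-Lipschitz along their orbits. Let $D_i$ be the derivative of $\rho$ along $\Phi_i$, set to $0$ where it does not exist. It is a bounded Borel function, and
\[
 \rho(\Phi_i^tz)-\rho(z)=\int_0^tD_i(\Phi_i^\tau z)\,\mathrm d\tau\qquad\text{for }z\in\Gamma.
\]
Inequality \eqref{e:drift} holds on a non-empty open subset of $\Gamma$. By Fubini's theorem, $D_1>1/T$ on a set of positive measure. The diagonal is null, so this set contains a common Lebesgue point $(p,q)$ of all the $D_i$ with $p\ne q$. Put $\xi=\sum_iD_i(p,q)u_i$.

Let $\Psi_r$ be the quotient in the statement, with $r$ in place of $r_n$. These functions satisfy \eqref{e:lip} and vanish at $(1,1)$. Hence they converge locally uniformly along some sequence $r_n\to0^+$. For $z\in\Gamma$,
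\[
 \Psi_r(\Phi_i^tz)-\Psi_r(z)=\int_0^tD_i\bigl((p,q)\cdot\delta_r(\Phi_i^\tau z)\bigr)\,\mathrm d\tau.
\]
Since $(p,q)$ is a Lebesgue point, the right-hand side tends to $t\langle\xi,u_i\rangle$ in $L^1_{\mathrm{loc}}(\Gamma)$. By continuity of $\Psi$, this proves \eqref{e:affine} for $k=\exp(tu_i)$. Such elements generate $G$, so \eqref{e:affine} holds for all $k$. Taking $k=\exp\xi$ and using \eqref{e:lip} gives $|\xi|\le2L$.
\end{proof}

We can now prove the main obstruction, in a finite form that transfers to manifolds.

\begin{theorem}
\label{t:stars}
Let $G$ be a Carnot group of step $s$ and let $L\ge1$. Assume that $s\ge3$, or that $s=2$ and $L<\sqrt2$. Then no metric in $\cM_L(G)$ has the Besicovitch property. Moreover, for every $N$ there is a finite set $A\subset G$ such that every metric in $\cM_L(A)$ has a star with $N$ leaves.
\end{theorem}
\begin{proof}
For the first statement, it suffices to choose $u_1$ and $\theta$ so that no extremal metric exists.

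\emph{Case $s\ge3$.} Choose a unit vector $u_1\in V_1$ and $Y\in V_{s-1}$ with $[u_1,Y]\ne0$. Put $w=\exp Y$. As $s-1\ge2$, we have $(1,w)\in\Gamma$. Moreover,
\[
 d\bigl(\exp(tu_1),\,w\exp(tu_1)\bigr)=\bigl\|\exp(Y-t[u_1,Y])\bigr\|\to\infty,\qquad t\to\infty.
\]
Choose $T\ge1$ at which this distance exceeds $L\|w\|+1$. Then \eqref{e:drift} holds at $(1,w)$ for every metric in $\cM_L(G)$. Put $\theta=1/(8LT)$.

Suppose that $\rho$ is extremal of order $N$. Take $p,q,r_n,\xi,\Psi$ from Lemma~\ref{l:blow}. Apply Lemma~\ref{l:small} at $q$ to obtain $o,x_1,\dots,x_N$, and pass to the corresponding subsequence. Define
\[
 k_j=o^{-1}x_j,\qquad v_j=h(k_j)\in U,\qquad w_j=\exp(v_j)k_j^{-1}\in\ker h.
\]
Let $h(g)=h(o)$. Since $h(p)=h(q)$, Lemma~\ref{l:mono} applies to the points $p\delta_{r_n}g$ and $q\delta_{r_n}x_j$, with $v=r_nv_j$. Passing to the limit and then using \eqref{e:affine}, we get
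\begin{align*}
 \Psi(g,x_j)&\ge\Psi(g\exp v_j,\,x_j)-2L\theta|v_j|\\
 &=\Psi(gw_jk_j,\,ok_j)-2L\theta|v_j|\\
 &=\Psi(gw_j,o)+\langle\xi,v_j\rangle-2L\theta|v_j|.
\end{align*}
We have $\langle\xi,v_j\rangle\ge(1/T-2L\theta)|v_j|$. With $c=\min_j|v_j|/(2T)>0$, it follows that
\begin{equation}
\label{e:gain}
 \Psi(g,x_j)\ge\Psi(gw_j,o)+c\qquad\text{whenever }h(g)=h(o).
\end{equation}

We claim that some $g$ with $h(g)=h(o)$ satisfies
\begin{equation}
\label{e:new-leaf}
 \Psi(g,x_j)>\Psi(g,o)\qquad\text{for all }j.
\end{equation}
Otherwise, by \eqref{e:gain}, each such $g$ admits a $j$ with $\Psi(gw_j,o)\le\Psi(g,o)-c$. Starting from $g=o$ and iterating, we obtain indices $j_1,j_2,\dots$ with
\[
 cm\le\Psi(o,o)-\Psi(ow_{j_1}\cdots w_{j_m},\,o)\le L\|w_{j_1}\cdots w_{j_m}\|.
\]
Equivalently, $\|(\delta_{1/m}w_{j_1})\cdots(\delta_{1/m}w_{j_m})\|\ge c/L$. But $h(w_j)=0$, so each factor is within $O(m^{-2})$ of the identity in a fixed left-invariant Riemannian metric. The product of the $m$ factors therefore tends to the identity. This contradiction proves the claim.

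Replace $g$ by $g\exp(tu_1)$, with $t>0$ so small that \eqref{e:new-leaf} still holds. Now $h(p\delta_{r_n}g)-h(q\delta_{r_n}o)\in U$. For large $n$, the point $p\delta_{r_n}g$ is closer to the center $q\delta_{r_n}o$ than to any leaf $q\delta_{r_n}x_j$. Each leaf is closer to the center than to $p\delta_{r_n}g$, because $p\ne q$. We have found a directed star with $N+1$ leaves, a contradiction.

\emph{Case $s=2$ and $L<\sqrt2$.} Take a non-zero linear functional $\varphi$ on $V_2$. Normalize it so that the maximum of $\varphi([u,u'])$ over unit vectors of $V_1$ is $1$. The maximum is attained at an orthonormal pair $u,u'$.

The horizontal lift from the identity of a curve $y\colon[0,1]\to V_1$ with $y(0)=0$ ends at $\exp\bigl(y(1)+\frac12\int_0^1[y,\dot y]\bigr)$. A positively oriented semicircle of length $1$ in the plane of $u,u'$ thus gives a point $q=\exp(v+z)$ with
\[
 \|q\|\le1,\qquad |v|=2/\pi,\qquad z=[u,u']/(2\pi).
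\]
A horizontal curve of length $\lambda$ from $1$ to $\exp z$ projects to a closed curve $y$. Parametrize it with constant speed, and let $\bar y$ be its mean. Wirtinger's inequality gives
\[
 \frac1{2\pi}=\frac12\int_0^1\varphi([y-\bar y,\dot y])
 \le\frac12\|y-\bar y\|_{L^2}\|\dot y\|_{L^2}\le\frac{\lambda^2}{4\pi}.
\]
Hence $d(\exp v,q)=\|\exp z\|\ge\sqrt2$. Take $u_1=v/|v|$, and choose $\theta$ with $L(1+2\theta)<\sqrt2$. By Lemma~\ref{l:mono}, an extremal metric would satisfy
\[
 \sqrt2\le\rho(\exp v,q)\le\rho(1,q)+2L\theta\le L(1+2\theta),
\]
which is impossible.

\emph{The finite form.} Suppose that it fails for some $N$. Apply Lemma~\ref{l:compact} to increasing finite sets with dense union in $G$, and to metrics on them having no star with $N$ leaves. By the first statement, the limit metric has such a star. We can move the star into the dense union. It is then a star for one of the approximating metrics, a contradiction.
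\end{proof}

\subsection{Step at most $2$ $\implies$ Besicovitch (after a change of metric)}

For groups of step $2$, good metrics were found by \citet{LR17,LR19}. We give a construction that needs no group law and has asymptotically optimal distortion on the Heisenberg group. It is based on Dido's isoperimetric problem.

For $c,a\ge0$, let $\ell(c,a)$ be the infimum of the lengths of Lipschitz plane curves whose chord has length \emph{at least} $c$ and which, closed by the chord, enclose signed area \emph{at least} $a$. This function is non-decreasing in each variable.

\begin{lemma}
\label{l:dido}
For $c,a,b\ge0$ and $v,v'\in\R^n$:
\begin{enumerate}
\item $\max\{c,\sqrt{2\pi a}\}\le\ell(c,a)\le\max\{\pi c/2,\sqrt{2\pi a}\}$, so that $\ell(c,a)^2=2\pi a$ when $\pi c^2\le8a$;
\item $\ell(c,a+b)^2\le\ell(c,a)^2+20b$;
\item $\ell\bigl(|v+v'|,\ a+b+\frac12|v\wedge v'|\bigr)\le\ell(|v|,a)+\ell(|v'|,b)$.
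\end{enumerate}
\end{lemma}
\begin{proof}
By Dido's inequality, a curve of length $\lambda$ and its chord enclose signed area at most $\lambda^2/(2\pi)$. A semicircle attains this area and has a chord of length $2\lambda/\pi$. This proves the first claim.

For the second, we may assume $c>0$. Place an admissible curve for $\ell(c,a)$ with its endpoints at $(0,0)$ and $(c',0)$, where $c'\ge c$. Let $\psi(x)=\max\{0,\min\{x,c'-x\}\}$. The shear $(x,y)\mapsto(x,y\pm\tau\psi(x))$ fixes the endpoints and multiplies length by at most $1+\tau$. For one choice of sign, it increases the signed area by $\tau c'^2/4$. Hence
\[
 \ell(c,a+b)\le(1+4b/c^2)\,\ell(c,a).
\]
Thus $\ell(c,\cdot)^2$ is locally Lipschitz. On $[0,\pi c^2/8]$ its derivative is at most $8\ell^2/c^2\le2\pi^2<20$, and beyond that interval it equals $2\pi$.

For the third, let $\alpha\in[0,\pi/2]$ be the angle between the lines spanned by $v$ and $v'$, with $\alpha=0$ if either vector vanishes. Take admissible curves for the two terms on the right, with chords of lengths $c\ge|v|$ and $c'\ge|v'|$. Concatenate them so that the chord turns by $\alpha$, on the side that adds positive area. The added area is $\frac12cc'\sin\alpha\ge\frac12|v\wedge v'|$. The new chord has squared length $c^2+c'^2+2cc'\cos\alpha\ge|v+v'|^2$.
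\end{proof}

The next proof adapts the classical covering of Euclidean space by narrow cones.

\begin{proposition}
\label{p:good}
Let $\cX$ be a set, $F\colon\cX\to\R^n$ a map, and $\zeta\colon\cX^2\to\R^l$ an antisymmetric map. Assume that $F(x)=F(y)$ and $\zeta(x,y)=0$ together imply $x=y$. Assume also that, for all $x,y,z\in\cX$,
\begin{equation}
\label{e:area}
 |\zeta(x,y)+\zeta(y,z)+\zeta(z,x)|\le\tfrac12\bigl|(F(y)-F(x))\wedge(F(z)-F(x))\bigr|.
\end{equation}
Then, for every $\e\in(0,1]$,
\[
 \rho_\e(x,y)=\Bigl(\ell\bigl(|F(x)-F(y)|,|\zeta(x,y)|\bigr)^2+\e|F(x)-F(y)|^2\Bigr)^{1/2}
\]
is a metric with the Besicovitch property. It is comparable to $|F(x)-F(y)|+|\zeta(x,y)|^{1/2}$.
\end{proposition}
\begin{proof}
By \eqref{e:area} and the third part of Lemma~\ref{l:dido}, $\ell(|F(x)-F(y)|,|\zeta(x,y)|)$ satisfies the triangle inequality. By Minkowski's inequality, so does $\rho_\e$. The comparison, and with it positivity, follows from the first part of that lemma.

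Put $\beta=\e/60$. Cover $\R^n$ and $\R^l$ by finitely many cones with vertex $0$, in each of which all angles are at most $\beta$. Two vectors of one cone with $|u|\le|u'|$ satisfy
\begin{equation}
\label{e:cone}
 |u-u'|^2\le|u'|^2-\tfrac12|u||u'|,\qquad
 |u-u'|\le|u'|-\tfrac14|u|.
\end{equation}

Fix $o\in\cX$. For $x\in\cX$, write $c=|F(x)-F(o)|$ and $a=|\zeta(o,x)|$. Call $x$ \emph{steep} if $a\ge4c^2$. Color $x$ by a cone containing $F(x)-F(o)$, by a cone containing $\zeta(o,x)$, and by whether it is steep. If it is not steep, also record $\lfloor a/(\beta c^2)\rfloor$. The number of colors is bounded independently of $o$. It suffices to show that a star with center $o$ cannot have two leaves of one color.

Let $x,x'$ have the same color, with parameters $(c,a)$ and $(c',a')$, where $c\le c'$. By \eqref{e:cone} and \eqref{e:area},
\begin{align*}
 |F(x)-F(x')|^2&\le c'^2-\tfrac12cc',\\
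 |\zeta(x,x')|&\le\max\{a,a'\}-\tfrac14\min\{a,a'\}+\tfrac12\beta cc'.
\end{align*}

Suppose first that $a\le a'+\beta cc'$. Then $|\zeta(x,x')|\le a'+\frac32\beta cc'$, and the second part of Lemma~\ref{l:dido} gives
\[
 \rho_\e(x,x')^2\le\ell(c',a')^2+30\beta cc'+\e c'^2-\tfrac12\e cc'=\rho_\e(x',o)^2.
\]
This case covers points that are not steep, since for them $a\le(a'/c'^2+\beta)c^2\le a'+\beta cc'$.

In the remaining case both points are steep and $a>a'$. Then $c'^2\le a'/4$, so $|\zeta(x,x')|\le a-a'/8$ and $\pi c'^2\le8(a-a'/8)$. The first part of Lemma~\ref{l:dido} gives
\[
 \rho_\e(x,x')^2\le2\pi(a-a'/8)+\e a'/4\le2\pi a\le\rho_\e(x,o)^2.
\]
In both cases, $x$ and $x'$ cannot be leaves of the same star with center $o$.
\end{proof}

\subsection{Lebesgue $\iff$ step at most $2$}

A sub-Riemannian manifold is \emph{equiregular} if, for each $i$, the iterated brackets of at most $i$ horizontal vector fields span subspaces of constant dimension. Its \emph{step} is the least $i$ for which they span the tangent spaces.

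\begin{assumption}
\label{a:space}
The space $\cX$ is either a Carnot group, or a compact subset with non-empty interior of a smooth connected equiregular sub-Riemannian manifold $M$. We write $s$ for the step and $d$ for the Carnot--Carath\'eodory distance restricted to $\cX$.
\end{assumption}

\begin{theorem}
\label{t:sum-up}
Under Assumption~\ref{a:space}, the following are equivalent:
\begin{enumerate}
\item $s\le2$;
\item some metric bi-Lipschitz equivalent to $d$ has the Besicovitch property;
\item some metric bi-Lipschitz equivalent to $d$ has the Lebesgue property.
\end{enumerate}
If $s=2$, every metric with either property has distortion at least $\sqrt2$. On the three-dimensional Heisenberg group, for every $L>\sqrt2$, there is a metric of distortion at most $L$ with both properties.
\end{theorem}
\begin{proof}
We begin with $1\Rightarrow2$. On a Carnot group of step at most $2$, write $x^{-1}y=\exp(v+w)$ with $v\in V_1$ and $w\in V_2$. Put $F=h$ and $\zeta(x,y)=\kappa w$. The cyclic sum in \eqref{e:area} equals $-\frac\kappa2[h(y)-h(x),h(z)-h(x)]$, so \eqref{e:area} holds for small $\kappa>0$. By homogeneity, $d(x,y)$ is comparable to $|v|+|w|^{1/2}$. Proposition~\ref{p:good} gives the required metric.

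In the manifold case, embed $M$ properly in $\R^n$ and let $F$ be the inclusion. For $x\in\cX$, let $P_x$ be the orthogonal projection of $\R^n$ whose kernel is the horizontal space at $x$. Extend $P$ to a smooth, compactly supported matrix function on $\R^n$, and put
\[
 \zeta(x,y)=\kappa\int_0^1P_{x+t(y-x)}(y-x)\,\mathrm dt=\kappa P_x(y-x)+O(|y-x|^2).
\]
This is the integral of a vector-valued $1$-form along a segment. Stokes' theorem therefore gives \eqref{e:area} for small $\kappa>0$. In the coordinates of Fact~\ref{f:sr}, we have $y-x=\sum_it_iW_i(x)+O(|t|^2)$. Hence $|y-x|^2+|\zeta(x,y)|$ is comparable to $|t|^2+|t''|$, and so to $d(x,y)^2$, for nearby points. Compactness extends the comparison to all pairs in $\cX$, and Proposition~\ref{p:good} applies again.

The implication $2\Rightarrow3$ is Fact~\ref{f:preiss}.

Now let $\rho\in\cM_L(\cX)$, where $s\ge3$, or $s=2$ and $L<\sqrt2$. Choose $L'>L$, with $L'<\sqrt2$ in the second case. Fix an interior point $x$ of $\cX$ and an integer $N$. The tangent cone at $x$ is a Carnot group of step $s$ (Fact~\ref{f:sr}). Let $A$ be its finite subset given by Theorem~\ref{t:stars} for $L'$ and $N$. Gromov--Hausdorff convergence embeds $A$ in every neighborhood of $x$ with distortion at most $L'/L$. A multiple of the pullback of $\rho$ belongs to $\cM_{L'}(A)$. Thus every neighborhood of $x$ contains a star for $\rho$ with $N$ leaves.

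Proposition~\ref{p:bad} now shows that $\rho$ lacks the Lebesgue property. This proves $3\Rightarrow1$ and the lower bound on the distortion.

It remains to treat the Heisenberg group. In standard coordinates we may take $\kappa=1$. Then $d(x,y)$ is the least length of a plane curve with chord $F(y)-F(x)$ and signed area $\zeta(x,y)$. Let $x\ne y$, $c=|F(y)-F(x)|$ and $a=|\zeta(x,y)|$. Clearly $c\le\ell(c,a)\le d(x,y)$.

Put $\lambda=\sqrt2\,\ell(c,a)$, so that $c\le\lambda/\sqrt2$ and $a\le\lambda^2/(4\pi)$. A circular arc of length $\lambda$ whose chord has length $c$ subtends an angle $2\alpha$, where $(\sin\alpha)/\alpha=c/\lambda$. In particular $\alpha\in[1,\pi]$. The arc and its chord enclose the area
\[
 \lambda^2\,\frac{\alpha-\sin\alpha\cos\alpha}{4\alpha^2}\ge\frac{\lambda^2}{4\pi}\ge a,
\]
because the numerator is at least $\alpha/2$ on $[1,\pi/2]$ and at least $\alpha$ on $[\pi/2,\pi]$. Compress the arc towards a line through its endpoints, and reflect it if necessary. This produces the required signed area without increasing the length. Hence $d(x,y)\le\lambda$, and
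\[
 d/\sqrt2\le\rho_\e\le\sqrt{1+\e}\;d.
\]
Taking $\e$ small completes the proof.
\end{proof}

\section{Changes of metric and nearest neighbor classification}
\label{s:nn}

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d.\ with values in $\cX\times\{0,1\}$, and let $\eta(X)=\E[Y\mid X]$. We write $X_m^x$ for a nearest neighbor of $x$ among $X_1,\dots,X_m$ with respect to $\rho$.

We first consider a metric chosen with full knowledge of the law of $X$.

\begin{corollary}
\label{c:pointwise}
Let $X$ have the law $\mu$ of Theorem~\ref{t:banach}. For every metric $\rho$ bi-Lipschitz equivalent to the norm distance, and every $\e>0$, there is a Borel function $\eta\colon\cX\to\{0,1\}$ such that
\[
 \limsup_{m\to\infty}\P\bigl(\eta(X_m^x)\ne\eta(x)\bigr)=1
\]
for all $x$ in a set of $\mu$-measure greater than $1-\e$, however ties are broken.
\end{corollary}
\begin{proof}
Take $\eta=\I_K$, and let $x\in K$ be a point at which $K$ has lower density $0$. For each $j$ there is a closed ball around $x$, of mass $b>0$, in which $K$ has mass at most $b/j$. Put $m=\lceil\sqrt j/b\rceil$. If the sample meets this ball and misses its intersection with $K$, then $X_m^x\notin K$. Therefore
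\[
 \P(X_m^x\in K)\le(1-b)^m+mb/j\le e^{-\sqrt j}+2/\sqrt j.
\]
Let $j\to\infty$.
\end{proof}

For a metric chosen before the distribution, we obtain a characterization in terms of the risk.

\begin{corollary}
\label{c:risk}
Fix integers $1\le k_m\le m$ with $k_m\to\infty$ and $k_m/m\to0$, and break distance ties uniformly at random. Under Assumption~\ref{a:space}, the following are equivalent:
\begin{enumerate}
\item $s\le2$;
\item for some metric bi-Lipschitz equivalent to $d$, the $1$-Nearest Neighbor risk tends to $2\E[\eta(X)(1-\eta(X))]$ for every law of $(X,Y)$;
\item for some metric bi-Lipschitz equivalent to $d$, the $k_m$-Nearest Neighbor risk tends to the Bayes risk for every law of $(X,Y)$.
\end{enumerate}
If $s=2$, any metric as in the last two statements has distortion at least $\sqrt2$.
\end{corollary}
\begin{proof}
If $s\le2$, combine Theorem~\ref{t:sum-up} with Fact~\ref{f:nn}. Suppose instead that $s\ge3$, or that $s=2$ and the distortion is less than $\sqrt2$. The proof of Theorem~\ref{t:sum-up} shows that Proposition~\ref{p:bad} applies. For each of the two classifiers, it provides a law with $Y=\I_K(X)$ under which the upper limit of the risk is at least $1-\e$. For this law, both proposed limits equal $0$.
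\end{proof}

Corollary~\ref{c:pointwise} concerns pointwise convergence, and its bad sample sizes depend on $x$. Our arguments do not decide whether a bi-Lipschitz metric tailored to the law of $X$ can always make the risk converge to the limits in Corollary~\ref{c:risk}.

\appendix
\section{Useful Known Results}
\label{s:facts}

\begin{fact}[\citealp{P83,AQ}]
\label{f:preiss}
A complete separable metric space with the Besicovitch property has the Lebesgue property.
\end{fact}

\begin{fact}[\citealp{CC,CG}]
\label{f:nn}
Suppose that $\cX$ is complete and separable, that almost every point is a Lebesgue point of $\eta$ for the law of $X$, and that distance ties are broken uniformly at random. Then the $1$-Nearest Neighbor risk tends to $2\E[\eta(X)(1-\eta(X))]$. If $k_m\to\infty$ and $k_m/m\to0$, the $k_m$-Nearest Neighbor risk tends to the Bayes risk. For this formulation of the second statement, see \citet{Pes}.
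\end{fact}

\begin{fact}[\citealp{Dvo}]
\label{f:dvo}
For every $N$ there is an $n$ such that every normed space of dimension at least $n$ has an $N$-dimensional subspace carrying a Euclidean norm $|\cdot|$ with $|x|\le\|x\|\le\frac54|x|$.
\end{fact}

\begin{fact}[\citealp{Kir}]
\label{f:kir}
Let $f$ be a Lipschitz map from a convex body in $\R^n$ to a metric space with metric $\rho$. For almost every $a$ there is a seminorm $|\cdot|_a$ such that $\rho(f(x),f(y))=|x-y|_a+o(|x-a|+|y-a|)$ as $x,y\to a$.
\end{fact}

\begin{fact}[\citealp{Pan}]
\label{f:pansu}
Let $f$ be a real $L$-Lipschitz function on a Carnot group $G$. For Haar-almost every $p$ there is $\lambda\in V_1$, with $|\lambda|\le L$, such that $r^{-1}\bigl(f(p\delta_rg)-f(p)\bigr)\to\langle\lambda,h(g)\rangle$ as $r\to0^+$, for every $g\in G$.
\end{fact}

\begin{fact}[\citealp{Mit,NSW,Bel}]
\label{f:sr}
Let $M$ be an equiregular sub-Riemannian manifold of step $s$. For every $x\in M$, the pointed spaces $(M,d/r,x)$ converge in the Gromov--Hausdorff sense, as $r\to0^+$, to a Carnot group of step $s$ with its Carnot--Carath\'eodory distance.

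Suppose moreover that $s\le2$, and let $(W_i)$ be a local frame of $TM$ that begins with a frame of the horizontal bundle. Split $t=(t',t'')$ accordingly. For small $t$, the distance from $x$ to $y=\exp(\sum_it_iW_i)(x)$ is comparable to $|t'|+|t''|^{1/2}$, locally uniformly in $x$.
\end{fact}

\end{document}
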